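\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Keff}{K_{\mathrm{eff}}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}

\begin{document}

\title{Reusable and Single-Use Side Information Combine Almost Fully in
Multi-Server Private Information Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies Private Information Retrieval with Reusable and Single-use
Side Information (PIR-RSSI). A user retrieves one of $K$ messages while
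holding $M_1$ messages whose identities must be hidden together with the
demand, and $M_2$ messages whose identities may be exposed. Heidarzadeh and
Sprintson, who posed the problem, found that with one server the two kinds of
side information do not combine when $M_1=1$ or $M_2=1$. They conjectured the
same behavior for all parameters and any number of servers. We show that with
$N\geq2$ non-colluding replicated servers the two kinds combine almost fully.
Privacy is perfect, recovery is exact, and the download is averaged over the
queries. Write the capacity as $(1-1/N)/(1-N^{-\Keff})$, and let
$\kappa=(K-M_1)/(M_2+1)$. The conjectured value of $\Keff$ is
$\min\{K-M_1-M_2,\lceil K/(M_2+1)\rceil\}$. We prove, for all $M_1\geq0$ and
$M_2\geq1$, that
\[
0\leq \Keff-\kappa\leq 1+\log_N\min\{3(M_2+1),\,24\ln(N\kappa)\}.
\]
We also prove that as $M_2\to\infty$, uniformly in the other parameters, the
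capacity approaches that of the problem in which the $M_1$ reusable messages
are deleted from the database. For integer $\kappa$, this gives the exact
limiting capacity $(1-1/N)/(1-N^{-\kappa})$.
\end{abstract}

\section{Introduction}
This work concerns the multi-server setting of \emph{Private Information
Retrieval with Reusable and Single-use Side Information (PIR-RSSI)}, a problem
due to Heidarzadeh and Sprintson~\cite{HS}. Each of $N$ servers holds the same
$K$ messages. A user wants one of them and already holds $M_1+M_2$ of the
others. No server may learn anything about the identities of the demand and of
$M_1$ designated messages held by the user, called the \emph{reusable side
information (RSI)}. The identities of the other $M_2$ messages, called the
\emph{single-use side information (SSI)}, may be exposed. The aim is to
download as little as possible.

The model describes a user who is willing to spend part of their side
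information on the present retrieval, while the rest is sensitive or is being
saved for later. Its central question is whether the protected part can still
be put to work alongside the part that is spent.

The known results are conveniently stated in terms of the decreasing function
\[
\rho_N(x):=\frac{1-1/N}{1-N^{-x}},\qquad N\geq2,\ x>0.
\]
Without side information, the capacity is $\rho_N(K)$~\cite{SJ}. With only RSI,
which is PIR with private side information, it is $\rho_N(K-M_1)$~\cite{CWJ}.
With only SSI, which is PIR with side information (PIR-SI), the rate
$\rho_N(K/(M_2+1))$ is achievable when $M_2+1$ divides $K$~\cite{KGHERS}. The
value $\rho_N(\lceil K/(M_2+1)\rceil)$ was reported as the PIR-SI capacity
in~\cite{LG}. Wang, Heidarzadeh, and Sprintson~\cite{WHS} exceeded it in the
non-divisible cases by letting the download vary with the query; see
also~\cite{HB}. Up to rounding, then, the RSI subtracts $M_1$ from the
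effective number of messages, and the SSI divides that number by $M_2+1$. If
both effects were available at once, the effective number of messages would be
\[
\kappa:=\frac{K-M_1}{M_2+1}.
\]

For one server, the results of~\cite{HS} are negative. When $M_1=1$ or $M_2=1$,
they give the capacity as $1/K^*$, where
\[
K^*:=\min\{K-M_1-M_2,\ \lceil K/(M_2+1)\rceil\}.
\]
Thus the user should either protect all the side information or give up the
gain from the RSI. It is conjectured in~\cite[Remark~2]{HS} that $K^*$ is the
effective number of messages for all parameters and any number of servers, so
that the $N$-server capacity is $\rho_N(K^*)$.\footnote{The expression printed
there is the reciprocal of $\rho_N(K^*)$, that is, the download cost.}

In this work, we show that for every $N\geq2$ the effective number of messages
is essentially $\kappa$. For all $M_1\geq0$ and $M_2\geq1$, it is at least
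$\kappa$ and exceeds $\kappa$ by at most
$1+\log_N\min\{3(M_2+1),24\ln(N\kappa)\}$. By comparison, $K^*/\kappa$ can be
arbitrarily close to $M_2+1$. We further show that any PIR-SI protocol for
$K-M_1$ messages can be converted into a PIR-RSSI protocol for $K$ messages,
with a loss in rate that vanishes as $M_2\to\infty$, uniformly in $N$, $K$, and
$M_1$. Together with our converse, this determines the limiting capacity for
every integer $\kappa$. All of these results assume non-colluding servers and
measure the download on average. They do not determine the exact capacity at
general finite parameters, and they do not address the single-server
conjecture.

\section{Problem Setup}
Bold symbols denote random variables, and $[i]:=\{1,\dots,i\}$. We identify an
index with the set containing only that index.

Fix a finite field $\F_q$ and integers $N\geq2$, $M_1\geq0$, $M_2\geq1$, and
$K>M_1+M_2$. Throughout,
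\[
t:=K-M_1,\qquad m:=M_2+1,\qquad r:=N-1,
\]
so that $t\geq m\geq2$ and $\kappa=t/m\geq1$.

Every server stores $\bX_1,\dots,\bX_K$, which are independent and uniform over
$\F_q^\ell$. We write $B:=\ell\log_2q$ and $\bX_U:=(\bX_k)_{k\in U}$. The
demand index $\bW$, the RSI index set $\bR$, and the SSI index set $\bS$ form a
uniformly random triple of disjoint subsets of $[K]$, of sizes $1$, $M_1$, and
$M_2$. Given $R$, we put $T:=[K]\setminus R$, so $|T|=t$.

A \emph{protocol} specifies, for each $(W,R,S)$, a joint distribution of
queries $\bQ_1,\dots,\bQ_N$ over a finite set. The queries and
$(\bW,\bR,\bS)$ are jointly independent of the messages. Server $n$ receives
$\bQ_n$ and returns an answer $\bA_n$, possibly empty, which is a function of
$\bQ_n$ and the messages. Two conditions are required.
\begin{enumerate}
\item \emph{Privacy:} for every $n\in[N]$, the query $\bQ_n$ is independent of
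$(\bW,\bR)$.
\item \emph{Recoverability:} $\bX_{\bW}$ is a function of the queries, the
answers, $(\bW,\bR,\bS)$, and $\bX_{\bR\cup\bS}$.
\end{enumerate}

The \emph{cost} of a protocol is
\[
D:=\frac1B\sum_{n=1}^N H(\bA_n\mid\bQ_n),
\]
and its \emph{rate} is $1/D$. The \emph{capacity} $C_N(K,M_1,M_2)$ is the
supremum of the rates over all protocols and all message lengths $\ell$. In
particular, $C_N(K,0,M_2)$ is the capacity of PIR-SI. Using $H(\bA_n)$ in the
cost, as in~\cite{HS}, gives the same capacity. Indeed,
$0\leq H(\bA_n)-H(\bA_n\mid\bQ_n)\leq H(\bQ_n)$, and the last term becomes
negligible when the same queries are applied to many blocks of long messages.

To construct a protocol, it is enough to give, for each $(W,R)$, a joint
distribution of $(\bS,\bQ_1,\dots,\bQ_N)$ under which $\bS$ is a uniform
$M_2$-subset of $T\setminus W$. The user then samples the queries conditionally
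on their actual SSI index set. The decoder may also use any auxiliary
randomness from this sampling. Since decoding is exact for all message values,
any value of that randomness consistent with the queries and $(W,R,S)$ serves
equally well.

\section{Main Results}
Theorems~\ref{thm:conv} and~\ref{thm:ach} bound the capacity from above and
from below, and Theorem~\ref{thm:red} compares it with the capacity of PIR-SI.
They hold for all $N\geq2$, $M_1\geq0$, $M_2\geq1$, and $K>M_1+M_2$, and are
proved in Sections~\ref{sec:conv}, \ref{sec:ach}, and~\ref{sec:red},
respectively.

\begin{theorem}\label{thm:conv}
For PIR-RSSI with $N\geq2$ servers,
\[
C_N(K,M_1,M_2)\leq\rho_N(\kappa).
\]
\end{theorem}

The proof starts from the one-step entropy inequality of Sun and
Jafar~\cite{SJ}. That inequality cannot simply be iterated here, because the
SSI index set may be correlated with each query. Instead, we reveal each
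message outside the RSI independently with probability $z$, and derive a
differential inequality in $z$.

\begin{theorem}\label{thm:ach}
For PIR-RSSI with $N\geq2$ servers,
\[
C_N(K,M_1,M_2)\geq\rho_N(\kappa+1+\log_N\Lambda),
\]
where $\Lambda:=\min\{3(M_2+1),\,24\ln(N\kappa)\}$.
\end{theorem}

As in the scheme of Tian, Sun, and Chen~\cite{TSC}, each server returns at most
one linear combination, and the saving comes from empty answers. As
in~\cite{WHS,EH}, the side information is exploited by shaping the distribution
of the number of messages in a combination. The new difficulty is that the
query must have a suitable distribution on \emph{every} $t$-subset of $[K]$,
however large $K$ is. We draw a random density $p$ and include each message
independently with probability $p$. The key step is to find a distribution of
$p$ that is compatible with decoding and has a large atom at zero.

Define the \emph{effective number of messages} $\Keff$ by
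$C_N(K,M_1,M_2)=\rho_N(\Keff)$. The two theorems show that it is well defined
and that
\begin{equation}\label{eq:main}
\kappa\leq\Keff\leq\kappa+1+\log_N\Lambda .
\end{equation}
Hence $\Keff/\kappa\to1$ as $\kappa\to\infty$, uniformly in the other
parameters. For fixed $N$ and $M_2$, the excess of the capacity over $1-1/N$ is
$\Theta(N^{-\kappa})$, uniformly in $M_1$. When $\kappa$ is bounded, the
additive term in~\eqref{eq:main} matters. The next theorem covers that regime
for large $M_2$.

\begin{theorem}\label{thm:red}
Let $\epsilon_m:=200(\ln m)^{3/2}/\sqrt m$, where $m=M_2+1$. For PIR-RSSI with
$N\geq2$ servers,
\[
0\leq C_N(K-M_1,0,M_2)-C_N(K,M_1,M_2)\leq\epsilon_m .
\]
If $\kappa$ is an integer, then
\[
\rho_N(\kappa)-\epsilon_m\leq C_N(K,M_1,M_2)\leq\rho_N(\kappa).
\]
\end{theorem}

For the proof, we hash the $K$ messages into $K-M_1$ sums and run an arbitrary
PIR-SI protocol on these sums. Forming such sums is the idea behind the
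Partition-and-Code scheme of~\cite{KGHERS}. A random hash is occasionally
useless for the user's $(W,R)$, and discarding it would leak information. With
two servers it need not be discarded: one server receives it as a decoy while
another serves the demand. The constants have not been optimized.

\begin{remark}\label{rem:conj}
Since $K^*-\kappa\geq\min\{M_2(\kappa-1),M_1/m\}$, the multi-server conjecture
of~\cite{HS} fails whenever this minimum exceeds $1+\log_N\Lambda$. For
example, if $M_2=1$ and $M_1\geq K/2$, then $K^*=t-1$, whereas
$\Keff\leq t/2+4$. The discrepancy in rate can also be of constant size. Take
$N=2$, $M_1=m^2$, and $K=m^2+2m$, and let $m\to\infty$. The conjectured
capacity tends to $1/2$, while the true capacity tends to $2/3$ by
Theorem~\ref{thm:red}. These gains differ from the one found in~\cite{WHS} for
$M_1=0$, which by Theorem~\ref{thm:conv} changes the effective number of
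messages by less than one.
\end{remark}

\begin{remark}
A gain already appears for $N=2$, $K=4$, and $M_1=M_2=1$, where the conjectured
capacity is $2/3$. Let $a$ be the demand, $b$ the RSI, $c$ the SSI, and $d$ the
remaining message. With probability $2/3$, the user downloads $a+b+c$ from one
server and nothing from the other. With probability $1/3$, the user downloads
$b+c+d$ from one server and $a+c+d$ from the other. The servers are ordered at
random. In both cases $a$ is recovered. Given $(W,R)$, either of the other two
messages is equally likely to be the SSI. Hence each server is asked for
nothing with probability $1/3$, and for each of the four sums of three messages
with probability $1/6$. The scheme is private and has rate $3/4$.
\end{remark}

\section{Proof of Theorem~\ref{thm:conv}}\label{sec:conv}
Fix a protocol of cost $D$ and an RSI index set $R$. For $U\subseteq T$ and a
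query $Q$ of server $n$, let
\[
f_n(Q,U):=\frac1B\,H(\bA_n\mid\bQ_n=Q,\bX_{[K]\setminus U}),
\]
and define the random set function
\[
\bG(U):=1-\frac rN\sum_{n=1}^N f_n(\bQ_n,U).
\]
Conditioning does not increase entropy, so $\bG(U)$ is non-increasing in $U$.
Moreover,
\begin{equation}\label{eq:ends}
\bG(\emptyset)=1,\qquad \E[\bG(T)]\geq1-\frac rN D .
\end{equation}
Each summand of $\bG(U)$ involves a single query. By privacy, for every fixed
$U$ and every $w\in T$, conditioning on $(\bW,\bR)=(w,R)$ therefore leaves
$\E[\bG(U)]$ unchanged.

\begin{lemma}\label{lem:step}
On the event $(\bW,\bR,\bS)=(w,R,S)$, every $U\subseteq T\setminus(S\cup w)$
satisfies $\bG(U)\geq N\,\bG(U\cup w)$.
\end{lemma}

\begin{proof}
Condition on this event and on the values $Q_1,\dots,Q_N$ of the queries. The
messages remain independent and uniform. Let $\bA:=(\bA_1,\dots,\bA_N)$. The
set $[K]\setminus(U\cup w)$ contains $R\cup S$, so the messages that it indexes,
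together with $\bA$, determine $\bX_w$. Thus
\begin{align*}
B\sum_n f_n(Q_n,U\cup w)
&\geq H(\bA\mid\bX_{[K]\setminus(U\cup w)})\\
&=B+H(\bA\mid\bX_{[K]\setminus U})\\
&\geq B+\frac BN\sum_n f_n(Q_n,U).
\end{align*}
Substituting into the definition of $\bG$, and using $1-r/N=1/N$, gives
$\bG(U\cup w)\leq\bG(U)/N$.
\end{proof}

For $z\in[0,1]$, let $\bU$ contain each element of $T$ with probability $1-z$,
independently of the other elements and of all other random variables. Define
\begin{align*}
\phi(z)&:=\E[\bG(\bU)],\\
d_w(z)&:=\E[\bG(\bU\setminus w)-\bG(\bU\cup w)],\qquad w\in T.
\end{align*}
The expectation of $\bG(\bU)$ is affine in each of the $t$ inclusion
probabilities. As in the Margulis--Russo formula, it follows that
\begin{equation}\label{eq:russo}
\phi'=\sum_{w\in T}d_w,\qquad \E[\bG(\bU\cup w)]=\phi-z\,d_w .
\end{equation}

Fix $w\in T$ and condition on $(\bW,\bR)=(w,R)$. As noted above, this changes
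none of these expectations. Let $\bV:=\bU\setminus(\bS\cup w)$. Given $\bS$ and
the queries, the event $\bU\cap\bS=\emptyset$ has probability $z^{m-1}$ and is
independent of $\bV$. We obtain
\begin{align*}
d_w&\stackrel{\text{(a)}}{\geq}z^{m-1}\,\E[\bG(\bV)-\bG(\bV\cup w)]\\
&\stackrel{\text{(b)}}{\geq}rz^{m-1}\,\E[\bG(\bV\cup w)]\\
&\stackrel{\text{(c)}}{\geq}rz^{m-1}(\phi-z\,d_w).
\end{align*}
Here (a) discards the non-negative contribution of the event
$\bU\cap\bS\neq\emptyset$; (b) is Lemma~\ref{lem:step}; and (c) uses
$\bV\subseteq\bU$, the monotonicity of $\bG$, and~\eqref{eq:russo}. Rearranging
and summing over $w\in T$ yields
\[
(1+rz^m)\,\phi'(z)\geq t\,rz^{m-1}\phi(z).
\]
Since $t=\kappa m$, this says that $\phi(z)(1+rz^m)^{-\kappa}$ is
non-decreasing on $[0,1]$. Consequently $\phi(0)\leq N^{-\kappa}\phi(1)$.
By~\eqref{eq:ends}, $\phi(1)=1$ and $\phi(0)\geq1-rD/N$. Hence
$1/D\leq\rho_N(\kappa)$. \qed

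\section{Proof of Theorem~\ref{thm:ach}}\label{sec:ach}
We first show how a measure on $[0,1]$ that satisfies a transport condition
yields a protocol. We then construct such a measure and estimate its atom at
zero.

For a nonzero finite measure $\nu$ on $[0,1]$ and $0\leq j\leq t$, let
\[
P_j(\nu):=\binom tj\int p^j(1-p)^{t-j}\,d\nu(p),
\]
\[
a_j:=r\,\frac{t-j}{t}\,P_j(\nu),\qquad b_j:=\frac jt\,P_j(\nu).
\]
We call $\nu$ \emph{admissible} if there are numbers $x_{j,i}\geq0$, indexed by
$0\leq j<i\leq\min\{j+m,t\}$, such that
\begin{equation}\label{eq:flow}
\sum_i x_{j,i}=a_j\quad\text{and}\quad\sum_j x_{j,i}\leq b_i
\end{equation}
for all $0\leq j<t$ and all $1\leq i\leq t$, respectively. This condition
involves $K$ and $M_1$ only through $t$.

\begin{lemma}\label{lem:scheme}
If $\nu$ is admissible and $\pi:=\nu(\{0\})/\nu([0,1])$, then
$C_N(K,M_1,M_2)\geq(1-1/N)/(1-\pi)$.
\end{lemma}

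\begin{proof}
Rescale $\nu$ to be a probability measure. Let $\F$ be a finite extension of
$\F_q$ with more than $N$ elements, and fix $\Omega\subseteq\F\setminus\{0\}$
with $|\Omega|=N$. Choose $\ell$ so that message $k$ consists of $r$ symbols
$X_{k,1},\dots,X_{k,r}$ of $\F$, and put
$X_k(\omega):=\sum_{e=1}^rX_{k,e}\,\omega^e$. A query is a vector
$v\in(\Omega\cup\{0\})^K$. Its answer is $\sum_kX_k(v_k)$ if $v\neq0$, and is
empty otherwise.

Let $\mu$ be the following distribution on queries. Draw $p$ from $\nu$. Given
$p$, the $K$ entries are independent, and each is uniform on $\Omega$ with
probability $p$ and zero otherwise. We arrange for every server's query to have
distribution $\mu$.

\emph{Queries:} Let $y_i:=b_i-\sum_jx_{j,i}\geq0$. Given $(W,R)$, choose type
$(j,i)$ with probability $Nx_{j,i}/r$, or type $(i)$ with probability $y_i$.
These probabilities add up to $\sum_ja_j/r+\sum_ib_i=1$. Independently, choose
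a uniform ordering $k_1,\dots,k_{t-1}$ of $T\setminus W$, independent uniform
labels $c_1,\dots,c_{t-1}\in\Omega$, and a uniform ordering
$\omega_1,\dots,\omega_N$ of $\Omega$. Let $u(s,\omega)$ be the vector indexed
by $T$ whose entries are $c_1,\dots,c_s$ at $k_1,\dots,k_s$, $\omega$ at $W$,
and zero elsewhere.
\begin{itemize}
\item For type $(j,i)$, form the vector $u(j,0)$ and the $r$ vectors
$u(i-1,\omega_e)$, $e\in[r]$. Set $S=\{k_{s+1},\dots,k_{s+m-1}\}$, where
$s=\min\{j,t-m\}$.
\item For type $(i)$, form the $N$ vectors $u(i-1,\omega_e)$, $e\in[N]$. Set
$S=\{k_1,\dots,k_{m-1}\}$.
\end{itemize}
In both cases $S$ is a uniform $M_2$-subset of $T\setminus W$. Assign the $N$
vectors to the servers by a uniform permutation. Finally, extend each vector to
the coordinates in $R$ by sampling from $\mu$ conditionally on its entries in
$T$.

\emph{Privacy:} Consider the vector assigned to a fixed server, before it is
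extended. Its support has size $j$ and avoids $W$ with probability
\[
\frac1N\sum_i\frac Nr\,x_{j,i}=\frac{t-j}{t}\,P_j(\nu).
\]
Its support has size $i$ and contains $W$ with probability
\[
\frac rN\sum_j\frac Nr\,x_{j,i}+y_i=\frac it\,P_i(\nu).
\]
Given either event, the support is uniform among the sets of that kind, and the
nonzero entries are independent and uniform on $\Omega$. This is exactly the
marginal of $\mu$ on $T$. The extension is therefore well defined, and the
extended query has distribution $\mu$ for every $(W,R)$.

\emph{Recoverability:} For type $(j,i)$, the bound $i\leq\min\{j+m,t\}$ gives
$\{k_{j+1},\dots,k_{i-1}\}\subseteq S$. For either type, then, the $N$ queries
agree outside $R\cup S\cup W$ and have distinct entries at $W$. The user reads
an empty answer as zero and subtracts the contributions of $X_{R\cup S}$. What
remains are the values of $I+X_W(\omega)$ at $N$ distinct points $\omega$,
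where $I$ is a common interference term. This polynomial has degree at most
$N-1$, so interpolation recovers $X_W$.

\emph{Rate:} An answer has entropy at most $B/r$, and it is empty with
probability at least $\pi$. Hence the cost is at most $N(1-\pi)/r$.
\end{proof}

The natural way to satisfy~\eqref{eq:flow} is to send all of $a_j$ to $i=j+m$.
This leads to the weights
\[
\beta_j:=\frac{\Gamma(\kappa+1)\,r^{j/m}}
{\Gamma(1+\frac jm)\,\Gamma(1+\frac{t-j}m)},\qquad 0\leq j\leq t,
\]
which satisfy $\beta_0=1$ and
\begin{equation}\label{eq:rec}
r(t-j)\beta_j=(j+m)\beta_{j+m},\qquad0\leq j\leq t-m .
\end{equation}
To leave room for an atom at zero, we multiply them by the increasing sequence
\[
\psi_j:=1-2^{-(j+1)/m}\in(0,1).
\]
The next lemma shows that the resulting weights come from a measure. Its proof
uses the classical representation of a Mittag-Leffler random variable as a
product of powers of Gamma variables.

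\begin{lemma}\label{lem:measure}
There is a finite measure $\nu_*$ on $(0,1)$ such that
$P_j(\nu_*)=\psi_j\beta_j$ for all $0\leq j\leq t$.
\end{lemma}

\begin{proof}
Let $\bZ_1,\dots,\bZ_{m-1}$ be independent Gamma variables of unit scale, where
$\bZ_i$ has shape $i/m$. Put $\bY:=m(\bZ_1\cdots\bZ_{m-1})^{1/m}$. By Gauss's
multiplication formula,
\[
\prod_{i=1}^{m}\frac{\Gamma((i+j)/m)}{\Gamma(i/m)}=\frac{j!}{m^j}.
\]
The factor with $i=m$ is $\Gamma(1+j/m)$, and the factor with $i<m$ is
$\E[\bZ_i^{j/m}]$. Therefore
\[
\E[\bY^j]=\frac{j!}{\Gamma(1+j/m)} .
\]
Since $\E[\bZ_1^{j/m}e^{-\bZ_1}]=2^{-(j+1)/m}\,\E[\bZ_1^{j/m}]$, we also have
\[
\E[(1-e^{-\bZ_1})\bY^j]=\psi_j\,\E[\bY^j].
\]
Let $\bY'$ be a copy of $\bY$ that is independent of the $\bZ_i$. Put
$\mathbf{L}:=r^{1/m}\bY+\bY'$ and $\mathbf{p}:=r^{1/m}\bY/\mathbf{L}$, and
define
\[
\nu_*(E):=\frac{\Gamma(\kappa+1)}{t!}\,
\E\big[(1-e^{-\bZ_1})\,\mathbf{L}^t\,\mathbf{1}\{\mathbf{p}\in E\}\big].
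\]
Because
$\mathbf{L}^t\mathbf{p}^j(1-\mathbf{p})^{t-j}=r^{j/m}\bY^j(\bY')^{t-j}$,
\[
P_j(\nu_*)=\frac{\Gamma(\kappa+1)\,r^{j/m}}{j!\,(t-j)!}\,
\psi_j\,\E[\bY^j]\,\E[\bY^{t-j}]=\psi_j\beta_j .
\]
The total mass is $\sum_j\psi_j\beta_j$, which is finite.
\end{proof}

Let $\nu$ be obtained from $\nu_*$ by adding an atom of mass $\lambda_0$ at $0$
and an atom of mass $\lambda_1$ at $1$, where
\begin{align*}
\lambda_0&:=\frac1{rt}\sum_{i=1}^m i\,\psi_i\beta_i-\psi_0,\\
\lambda_1&:=\frac rt\sum_{i=1}^{m-1}i\,\psi_{t-i}\beta_{t-i}.
\end{align*}

\begin{lemma}\label{lem:atoms}
We have $m/\Lambda\leq\lambda_0\leq m$ and
$0\leq\lambda_1\leq m\,r^{\kappa+1}$.
\end{lemma}

\begin{proof}
For $0<y\leq1$, let
\[
\gamma(y):=\frac{\Gamma(\kappa)}{\Gamma(y)\,\Gamma(\kappa+1-y)} .
\]
Then $\gamma(1)=1$, and for $1\leq i\leq m$,
\[
\tfrac it\,\beta_i=\gamma(\tfrac im)\,r^{i/m},\qquad
\tfrac it\,\beta_{t-i}=\gamma(\tfrac im)\,r^{\kappa-i/m}.
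\]
Since $y\leq1\leq\kappa\leq\kappa+1-y$, the log-convexity of $\Gamma$ gives
$\Gamma(y)\Gamma(\kappa+1-y)\geq\Gamma(1)\Gamma(\kappa)$. It also gives
$\Gamma(\kappa+1-y)\leq\kappa^{1-y}\Gamma(\kappa)$ and
$y\Gamma(y)=\Gamma(1+y)\leq1$. Hence
\[
y\,\kappa^{y-1}\leq\gamma(y)\leq1 .
\]
The bound on $\lambda_1$ follows at once. Next,
\[
\lambda_0=(\psi_m-\psi_0)+\sum_{i=1}^{m-1}\psi_i\,\gamma(\tfrac im)\,r^{i/m-1}.
\]
All $m$ terms lie in $[0,1]$, so $\lambda_0\leq m$. The first term equals
$2^{-1-1/m}$, which exceeds $1/3$, so $\lambda_0\geq m/(3m)$. For
$1\leq k\leq m/2$, the term with $i=m-k$ is at least
\[
\tfrac12(1-2^{-1/2})(r\kappa)^{-k/m}\geq\tfrac17(N\kappa)^{-k/m}.
\]
Counting the first term as $k=0$, and using $N\kappa\geq2$, we get
\begin{align*}
\lambda_0&\geq\frac17\int_0^{m/2}(N\kappa)^{-x/m}\,dx\\
&=\frac{m\,(1-(N\kappa)^{-1/2})}{7\ln(N\kappa)}
\geq\frac{m}{24\ln(N\kappa)} .
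\end{align*}
The two lower bounds together give $\lambda_0\geq m/\Lambda$.
\end{proof}

We now verify that $\nu$ is admissible. We have $P_0(\nu)=\psi_0+\lambda_0$,
$P_t(\nu)=\psi_t\beta_t+\lambda_1$, and $P_j(\nu)=\psi_j\beta_j$ for $0<j<t$.
Set
\begin{align*}
x_{0,i}&:=\tfrac it\,\psi_i\beta_i &&\text{for }1\leq i\leq m,\\
x_{j,j+m}&:=a_j &&\text{for }1\leq j\leq t-m,\\
x_{j,t}&:=a_j &&\text{for }t-m<j<t,
\end{align*}
and let all other $x_{j,i}$ be zero. The equalities in~\eqref{eq:flow} hold;
for $j=0$ this is the definition of $\lambda_0$. For an entry in the second
line, with $i=j+m$, the recurrence~\eqref{eq:rec} gives
\[
x_{j,i}=\tfrac it\,\psi_j\beta_i\leq\tfrac it\,\psi_i\beta_i .
\]
Each $i\in[t]$ occurs exactly once as a second index in the first two lines.
The entries in the third line all have $i=t$ and sum to $\lambda_1$. This
proves the inequalities in~\eqref{eq:flow}.

It remains to bound the total mass of $\nu$. We use the neo-classical
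inequality, in the sharp form conjectured by Lyons and proved by Hara and
Hino~\cite[Theorem~1.2]{HH}: for $0<\alpha\leq1$, a positive integer $t$, and
$x,y\geq0$,
\[
\alpha\sum_{j=0}^t
\frac{\Gamma(\alpha t+1)\,x^{\alpha j}y^{\alpha(t-j)}}
{\Gamma(\alpha j+1)\,\Gamma(\alpha(t-j)+1)}\leq(x+y)^{\alpha t}.
\]
With $\alpha=1/m$, $x=r$, and $y=1$, it gives $\sum_j\beta_j\leq mN^\kappa$. By
Lemma~\ref{lem:atoms},
\[
\nu([0,1])\leq m\,(N^\kappa+1+r^{\kappa+1})\leq mN^{\kappa+1}.
\]
The last step uses $\kappa\geq1$, which implies
$N^{\kappa+1}-N^\kappa=r(r+1)^\kappa\geq r^{\kappa+1}+1$. Therefore
\[
\pi=\frac{\lambda_0}{\nu([0,1])}\geq\frac{N^{-\kappa-1}}{\Lambda},
\]
and Lemma~\ref{lem:scheme} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:red}}\label{sec:red}
We begin with the inequality $C_N(K,M_1,M_2)\leq C_N(t,0,M_2)$. Given a
PIR-RSSI protocol of cost $D$, fix $R$. Since
$\sum_nH(\bA_n\mid\bQ_n,\bX_R)\leq DB$, some value $X_R$ satisfies
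$\sum_nH(\bA_n\mid\bQ_n,\bX_R=X_R)\leq DB$. Building $R$ and this value into
the protocol gives a PIR-SI protocol of cost at most $D$ for the messages
indexed by $T$.

For the other direction, we use schemes that are allowed to fail. A
\emph{tentative scheme} generates, for each $(W,R)$, random queries and an
outcome, either success or failure. On success it also generates a set $\bS$.
We require the following.
\begin{enumerate}
\item The distribution of each query, and the failure probability, do not
depend on $(W,R)$.
\item Conditionally on success, $\bS$ is a uniform $M_2$-subset of
$T\setminus W$, and $X_W$ can be recovered from the answers and
$X_{R\cup\bS}$.
\end{enumerate}
Its cost is defined as for a protocol. The distribution of a query
\emph{conditioned on success} may depend on $(W,R)$, so a tentative scheme
cannot just be repeated until it succeeds.

\begin{lemma}\label{lem:hash}
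Let $\Pi$ be a PIR-SI protocol of cost $D$, with any number of servers, for
$t_0$ messages and $m_0-1\geq0$ side information messages. For every
$0\leq\eta<1$, there is a tentative scheme with the same servers, cost at most
$D$, and failure probability at most
\[
\eta+\mathbb{P}\big(\mathrm{Bin}(t-1,(1-\eta)m_0/t_0)\geq m\big).
\]
\end{lemma}

\begin{proof}
Choose $h:[K]\to\{0\}\cup[t_0]$ with independent values, each equal to $0$ with
probability $\eta$ and otherwise uniform on $[t_0]$. Choose independent uniform
offsets $O_1,\dots,O_{t_0}\in\F_q^\ell$, and define
\[
\widetilde X_i:=O_i+\sum_{k:\,h(k)=i}X_k,\qquad i\in[t_0].
\]
Let $W_0=h(W)$ if $h(W)\neq0$, and let $W_0$ be uniform on $[t_0]$ otherwise.
Let $S_0$ be a uniform $(m_0-1)$-subset of $[t_0]\setminus W_0$. Generate the
queries of $\Pi$ for $(W_0,S_0)$. Each server receives $h$, the offsets, and
its query from $\Pi$, and answers as in $\Pi$ on the database
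$\widetilde X_1,\dots,\widetilde X_{t_0}$.

By the privacy of $\Pi$, the conditional distribution of a server's
$\Pi$-query, given $h$, the offsets, and $W_0$, is always the same. Thus the
distribution of its whole query does not depend on $(W,R)$. Given $h$ and the
$\Pi$-query, the $\widetilde X_i$ are independent and uniform. Conditioning
further on the offsets cannot increase the entropy of the answer, so the cost
is at most $D$.

Let $J:=\{k\in T\setminus W:h(k)\in S_0\cup W_0\}$. Declare success if
$h(W)\neq0$ and $|J|\leq M_2$. In that case, let $\bS$ be uniform among the
$M_2$-subsets of $T\setminus W$ that contain $J$. The construction is invariant
under permutations of $T\setminus W$, so $\bS$ is uniform given success. On
success, the user computes $\widetilde X_{S_0}$ from $X_{R\cup\bS}$, recovers
$\widetilde X_{W_0}$ by means of $\Pi$, and subtracts the known terms to obtain
$X_W$. Finally, $|J|$ is independent of $h(W)$ and has the binomial
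distribution in the statement, whatever $(W,R)$ is.
\end{proof}

The next lemma is where the second server is needed.

\begin{lemma}\label{lem:decoy}
Suppose that $q^\ell\geq K$. Let $\Pi_1$ be a tentative scheme with $N\geq2$
servers, and let $\Pi_2$ be a tentative scheme with one server. Let their costs
be $D_1,D_2$ and their failure probabilities be $\delta_1,\delta_2$, with
$\delta_2<1$. Then there is an $N$-server PIR-RSSI protocol of cost at most
\[
D_1+\frac{2\delta_1}{1-\delta_2}\,(D_2+\delta_2t).
\]
\end{lemma}

\begin{proof}
We also use the MDS Code scheme of~\cite{KGHERS}. Regard each message as an
element of $\F_{q^\ell}$. The \emph{MDS query} is a fixed request for the
$t-M_2$ linear combinations given by a $(t-M_2)\times K$ Vandermonde matrix
with distinct nodes. Its answer costs at most $t$, and together with any
$M_1+M_2$ messages it determines all the others.

Let $\theta:=\delta_1\delta_2/(1-\delta_2)$. Choose one of the following five
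branches with probability proportional to its weight. Every query is tagged
with the scheme that it belongs to, and a server that is not mentioned is asked
for nothing.
\begin{enumerate}
\item Weight $1-\delta_1$: run $\Pi_1$ conditioned on success.
\item Weight $\delta_1$: servers $2,\dots,N$ receive their queries from $\Pi_1$
conditioned on failure. Run $\Pi_2$ conditioned on success with server~$1$.
\item Weight $\delta_1$: server $1$ receives its query from $\Pi_1$ conditioned
on failure. Run $\Pi_2$ conditioned on success with server~$2$.
\item Weight $\theta$: server $1$ receives a query from $\Pi_2$ conditioned on
failure, and server $2$ receives the MDS query.
\item Weight $\theta$: the same as branch~4, with servers $1$ and $2$
exchanged.
\end{enumerate}
In branches 1--3, take $\bS$ from the scheme that succeeds. In branches 4
and~5, take it uniformly at random. In every branch, $\bS$ is uniform and $X_W$
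is recoverable.

Every server receives a successful $\Pi_1$-query with weight $1-\delta_1$ and a
failed one with weight $\delta_1$. Together these form the unconditioned
distribution of its $\Pi_1$-query, with weight $1$. Each of servers $1$ and $2$
receives a successful $\Pi_2$-query with weight $\delta_1$ and a failed one
with weight $\theta$. Together these form the unconditioned distribution of the
$\Pi_2$-query, with weight $\delta_1/(1-\delta_2)$. All remaining queries are
fixed and have fixed weights. Hence no server's query distribution depends on
$(W,R)$.

The cost depends only on these marginal distributions, and the total weight is
$1+\delta_1+2\theta\geq1$. The cost is therefore at most
$D_1+2\delta_1D_2/(1-\delta_2)+2\theta t$, as claimed.
\end{proof}

To finish, we use the Chernoff bound in the following form. If $0<\xi<1$, a
binomial variable of mean at most $(1-\xi)m$ is at least $m$ with probability
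at most $((1-\xi)e^{\xi})^m\leq e^{-\xi^2m/2}$.

Take any $N$-server PIR-SI protocol of cost $D$ for $t$ messages and $M_2$ side
information messages. By applying its queries to several blocks, we may assume
that $q^\ell\geq K$. Lemma~\ref{lem:hash}, with $(t_0,m_0)=(t,m)$ and
$\eta=\sqrt{(\ln m)/m}$, gives a tentative scheme $\Pi_1$ with $D_1\leq D$ and
\[
\delta_1\leq\eta+e^{-\eta^2m/2}=\frac{\sqrt{\ln m}+1}{\sqrt m}\leq2.21\,\eta .
\]
Next, apply Lemma~\ref{lem:hash} with $\eta=0$ and $m_0=1$ to the one-server
protocol that downloads all of $t_0=\lceil2\kappa\rceil$ messages. The binomial
variable now has mean at most $m/2$. This gives $\Pi_2$ with $D_2\leq3\kappa$
and $\delta_2\leq e^{-m/8}$. Since $m\geq2$, we have $1/(1-\delta_2)\leq5$ and
$\delta_2t\leq\kappa me^{-m/8}\leq3\kappa$. By Lemma~\ref{lem:decoy}, there is
a PIR-RSSI protocol of cost at most $D+60\kappa\delta_1$. Taking the infimum
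over $D$, we find that
\[
\Delta:=\frac1{C_N(K,M_1,M_2)}-\frac1{C_N(t,0,M_2)}
\leq133\,\kappa\sqrt{\frac{\ln m}{m}} .
\]
If $\kappa\leq\log_2m$, the right-hand side is at most $\epsilon_m$. If
$\kappa>\log_2m$, we use instead that $C_N(K,M_1,M_2)\geq1-1/N$ by
Theorem~\ref{thm:ach}, and that $C_N(t,0,M_2)\leq\rho_N(\kappa)$ by
Theorem~\ref{thm:conv}. These give
\[
\Delta\leq\frac{N}{N-1}\,N^{-\kappa}\leq\frac2m\leq\epsilon_m .
\]
Both capacities are at most $1$, so their difference is at most $\Delta$. This
proves the first assertion of the theorem.

When $\kappa$ is an integer, the PIR-SI scheme of~\cite{KGHERS} partitions the
$t$ messages into $\kappa$ groups, one of which is $S\cup W$, and applies the
scheme of~\cite{SJ} to the group sums. It achieves the rate $\rho_N(\kappa)$,
so $C_N(t,0,M_2)\geq\rho_N(\kappa)$. The second assertion now follows from the
first and from Theorem~\ref{thm:conv}. \qed

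\end{document}
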